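# Split by Parity: A Short Deterministic Proof of the Cluster-Reduce Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster-Reduce (Zhao et al., KDD 2021) compresses a Count-Min sketch by clustering nearby counters and keeping the maximum of each cluster. Its main theorem concerns optimal clustering with 1-bit indicators. For $n$ items, $d$ hash functions and compression ratio $\lambda$, it bounds the expected compression error by $(2\sqrt{2\lambda+1}-3)\,dn$. In this paper, we derive that theorem from one charging step and a one-line inequality, with no probability and no parameter to optimize. The proof gives the stronger bound $(\min\{\lambda,2\sqrt\lambda\}-1)\,dn$ for every outcome of the hash functions. A separate argument proves the companion bound that Zhao et al. state without proof, assuming fully random hashing and measuring the error on the nonzero counters.

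**KEYWORDS:** Sketch Compression, Count-Min Sketch, Worst-Case Analysis

## 1 INTRODUCTION

### 1.1 Background and Motivation

A Count-Min (CM) sketch [2] summarizes a data stream in an array of counters, which often has to be shrunk before it is sent over a network. The Elastic sketch [3] replaces each group of $\lambda$ adjacent counters by its maximum. If one counter dominates each group, this inflates the total of the array by a factor close to $\lambda$.

Cluster-Reduce [1] spends one bit per counter to let it choose between two nearby clusters. The main theorem of that paper, Theorem 6.2, says that the best choice brings the expected inflation down to order $\sqrt\lambda$. Our goal is a short proof of this theorem, with its exact constants, for every $\lambda$.

### 1.2 Limitations of Prior Art

The only earlier proof we know is the original one [1, Section 6.1 and Appendix B]. It analyzes a family of strategies called *Greedy-t*. These pair up the groups, collect the $t$ smallest counters of each pair in one cluster, and push the others outward. The proof estimates the expected values of two kinds of cluster maxima, combines them with the cluster sizes, and minimizes over $t$. Two difficulties arise.

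- **Random cluster sizes.** The sizes of the outer clusters depend on the data. Formula 3 of [1] takes these sizes outside an expectation on the grounds that the counters are i.i.d. However, the counters have a fixed sum, and the size and maximum of a cluster depend on the same counters.
- **Integrality.** The final minimum is evaluated at $t=2\lambda+1-\sqrt{2\lambda+1}$, which is an integer only when $2\lambda+1$ is a square. For other $\lambda$, integer values of $t$ give a slightly weaker bound than the one stated.

### 1.3 Our Proposed Proof

We split *each group on its own, at a fixed rank*. Every group has one odd-numbered and one even-numbered cluster available. It sends its $\lfloor\sqrt\lambda\rfloor$ largest counters to the odd one and the rest to the even one.

The cluster sizes are now known in advance. We can therefore charge each cluster to the group that supplies its maximum, and compare each group's charge with that group's own sum. The joint distribution of the counters never enters.

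### 1.4 Contributions

- We give a short, self-contained proof of Theorem 6.2 of [1] (§4.1). Our bound holds for every nonnegative array. Its coefficient is strictly smaller than the original one for all $\lambda\ne4$, by a factor tending to $\sqrt2$.
- We prove the bound in Theorem 6.3 of [1], for fully random hashing and error measured on the nonzero counters (§4.2). The main proof does not use this part.

## 2 BACKGROUND AND RELATED WORK

In this section, we define the compression problem and then discuss the earlier work that we draw on.

### 2.1 Neighbour Clustering

**The Sketch:** A CM sketch, in the form used in [1], is an array $\mathcal A$ of $w_o$ counters with hash functions $h_1,\dots,h_d$. An arriving item $e$ adds 1 to $\mathcal A[h_j(e)]$ for each $j$. After $n$ arrivals, the counters are nonnegative and their sum is $S=dn$.

**Compression:** Let $w_o=\lambda w_c$ with $\lambda$ and $w_c$ positive integers. Cut the array into groups $\mathcal G_1,\dots,\mathcal G_{w_c}$ of $\lambda$ consecutive counters. A *strategy* places each counter of $\mathcal G_k$ in one of the two clusters $C_k$ and $C_{k+1}$. Each counter is then read as the maximum of its cluster, called its *representative*.

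**Error:** The *cost* of a strategy is the total of the values read:
$$\mathrm{cost}=\sum_{k=1}^{w_c+1}|C_k|\cdot\max C_k ,$$
where an empty cluster contributes 0. The *compression error* is the sum, over all counters, of the representative minus the original value. It equals $\mathrm{cost}-S$. The theorems of [1] concern a strategy of minimum error, which Cluster-Reduce finds by dynamic programming. We call such a strategy *optimal*.

### 2.2 Related Work for Compressing Sketches

Hokusai [4] merges counters by addition, and Elastic [3] merges them by taking maxima. Later systems such as TreeSensing [5] and CounterSnake [6] use different encodings. The survey [7] gives further background.

We borrow the following ideas. From Zhao et al. [1] come the comparison of the optimum with an explicit strategy, and the layout in which clusters of large and small counters alternate. For small $\lambda$, we compare with Elastic's rule. Bounding an entry of a sorted vector by the average of earlier entries is standard in sparse approximation; see, e.g., [8]. What we add is the fixed split inside each group and the deterministic charging that it permits.

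## 3 THE PARITY STRATEGY

**Classification:** Let $\lambda\ge2$ and $s=\lfloor\sqrt\lambda\rfloor$, so that $1\le s<\lambda$. In the *parity strategy*, each group $\mathcal G_k$ sends its $s$ largest counters to whichever of $C_k,C_{k+1}$ has odd index, and its other $\lambda-s$ counters to the one with even index. Ties are broken by position.

**Example:** Take $\lambda=5$, so $s=2$, and the groups $(40,3,31,1,2)$, $(4,25,2,28,0)$ and $(30,5,1,22,6)$. The clusters are
$$C_1=(40,31),\quad C_2=(3,1,2,4,2,0),\quad C_3=(25,28,30,22),\quad C_4=(5,1,6).$$
The cost is $2\cdot40+6\cdot4+4\cdot30+3\cdot6=242$. Since $S=200$, the error is 42.

## 4 MATHEMATICAL ANALYSIS

In this section, we first prove the main theorem, in which every counter contributes to the error. We then turn to the variant that discards zero counters.

### 4.1 Considering the Zero-Counters

**Theorem 4.1.** *For every array of $\lambda w_c$ nonnegative counters with sum $S$, the compression error of an optimal strategy is at most*
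$$\big(\min\{\lambda,2\sqrt\lambda\}-1\big)\,S\;\le\;\big(2\sqrt{2\lambda+1}-3\big)\,S .$$
*In particular, for a CM sketch with $n$ items and $d$ hash functions, the error is always at most $(2\sqrt{2\lambda+1}-3)\,dn$, and hence so is its expectation.*

**Proof.** Let $c=\min\{\lambda,2\sqrt\lambda\}$. We exhibit a strategy of cost at most $cS$. Placing all of $\mathcal G_k$ in $C_k$, for every $k$, costs at most $\lambda S$. This suffices for $\lambda\le4$.

For $\lambda>4$, use the parity strategy. An odd cluster has at most $2s$ counters, and an even cluster has at most $2(\lambda-s)$. Charge the cost of each cluster to a group that supplies its maximum. A group with values $x_1\ge\dots\ge x_\lambda$ then pays at most $2s\,x_1$ for its odd cluster and at most $2(\lambda-s)\,x_{s+1}$ for its even cluster. Since $s\le\sqrt\lambda$ and $\lambda\le(s+1)\sqrt\lambda$,
$$s x_1+(\lambda-s)x_{s+1}\;=\;s(x_1-x_{s+1})+\lambda x_{s+1}\;\le\;\sqrt\lambda\,(x_1+s\,x_{s+1})\;\le\;\sqrt\lambda\sum_i x_i. \tag{1}$$
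Each group therefore pays at most $2\sqrt\lambda$ times its own sum, and the cost is at most $2\sqrt\lambda\,S$.

Finally, $(c+2)^2=c^2+4c+4\le4\lambda+4\lambda+4$, so $c-1\le2\sqrt{2\lambda+1}-3$. □

The last sentence of the theorem contains Theorem 6.2 of [1].

**Remark.** For arbitrary arrays, the order $\sqrt\lambda$ cannot be improved. Let $\lambda=s^2$, and fill each group with one counter equal to $s$, then $s-1$ ones, and zeros elsewhere. If all $s$ nonzero counters of a group share a cluster, they contribute $s\cdot s=\lambda$ to the cost. Otherwise both clusters of the group have maximum at least 1, and its counters again contribute at least $\lambda$. Each group has sum $2s-1$, so every strategy has error at least $(\sqrt\lambda/2-1)S$.

### 4.2 Ignoring the Zero-Counters

When only inserted items are queried, zero counters are never read, and Cluster-Reduce may leave them out of the clustering. Theorem 6.3 of [1] states a bound for this variant without proof. We make its conventions explicit: cost and error are summed over the nonzero counters, and hashing is fully random.

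**Theorem 4.2.** *Fix a stream of $n\ge1$ items with $m$ distinct IDs. Suppose that the $dm$ hash values are independent and uniform over the $w_o=\lambda w_c$ counters, and let $p=\exp(-dm/w_o)$. The expected error on the nonzero counters, under a strategy that minimizes this error, is at most*
$$\Big(2\sqrt{2\lambda(1-p)+p}-2\Big)\,dn .$$

The proof reuses inequality (1) and is given in Appendix A.

## 5 CONCLUSION

The main error bound for Cluster-Reduce with 1-bit indicators needs only two facts about a CM sketch: its counters are nonnegative, and they sum to $dn$. Splitting each group at a fixed rank fixes the cluster sizes, and the analysis reduces to inequality (1) for a single sorted group. The resulting bound holds in the worst case and lowers the leading constant from $2\sqrt2$ to $2$. We have not determined the best possible constant.

## REFERENCES

[1] Yikai Zhao, Zheng Zhong, Yuanpeng Li, Yi Zhou, Yifan Zhu, Li Chen, Yi Wang, and Tong Yang. Cluster-Reduce: Compressing sketches for distributed data streams. In *ACM SIGKDD*, 2021. doi:10.1145/3447548.3467217.

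[2] Graham Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

[3] Tong Yang, Jie Jiang, Peng Liu, Qun Huang, Junzhi Gong, Yang Zhou, Rui Miao, Xiaoming Li, and Steve Uhlig. Elastic sketch: Adaptive and fast network-wide measurements. In *ACM SIGCOMM*, pages 561–575, 2018.

[4] Sergiy Matusevych, Alexander J. Smola, and Amr Ahmed. Hokusai: Sketching streams in real time. In *UAI*, pages 594–603, 2012.

[5] Zirui Liu, Yixin Zhang, Yifan Zhu, Ruwen Zhang, Tong Yang, Kun Xie, Sha Wang, Tao Li, and Bin Cui. TreeSensing: Linearly compressing sketches with flexibility. *Proc. ACM Manag. Data*, 1(1), 2023. doi:10.1145/3588910.

[6] Xunpeng Liu, Qun Huang, Yaojing Wang, Lihua Miao, and Chen Sun. CounterSnake: A lossless and generalized compression framework for diverse sketches. *PVLDB*, volume 19.

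[7] Shangsen Li, Lailong Luo, Deke Guo, Qianzhen Zhang, and Pengtao Fu. A survey of sketches in traffic measurement: Design, optimization, application and implementation. arXiv:2012.07214.

[8] Albert Cohen, Wolfgang Dahmen, and Ronald DeVore. Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society*, 22(1):211–231, 2009.

## A PROOF OF THEOREM 4.2

For a set $X$ of counters, let $S(X)$ be their sum and $N(X)$ the number that are nonzero. Every group has expected sum $\sigma=dn/w_c$. Put
$$q=1-(1-1/w_o)^{dm-1},\qquad \nu=1+(\lambda-1)q .$$
Write the expected optimal cost as $\gamma\,dn$, so that the expected error is $(\gamma-1)\,dn$. For $\lambda=1$ the error is zero, so assume $\lambda\ge2$.

**Step 1: A moment bound.** For any two groups $\mathcal G,\mathcal G'$, equal or not,
$$E\big[N(\mathcal G)\,S(\mathcal G')\big]\le\nu\sigma. \tag{2}$$
To see this, write $S(\mathcal G')=\sum_{e,j}\sum_{i\in\mathcal G'}f_e\,\mathbf 1[h_j(e)=i]$, where $f_e$ is the frequency of ID $e$. Given $h_j(e)=i$, each counter other than $i$ is nonzero with probability $q$. The conditional mean of $N(\mathcal G)$ is thus either $1+(\lambda-1)q$ or $\lambda q$. Both are at most $\nu$, which proves (2).

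If $B$ is a union of $g$ groups, then (2) and Cauchy–Schwarz give
$$E\big[\sqrt{N(B)}\,S(\mathcal G')\big]\le\sqrt{E[N(B)S(\mathcal G')]\cdot E[S(\mathcal G')]}\le\sqrt{g\nu}\,\sigma. \tag{3}$$

**Step 2: Two strategies.** Placing the nonzero counters of each $\mathcal G_k$ in $C_k$ costs at most $\sum_kN(\mathcal G_k)S(\mathcal G_k)$. By (2),
$$\gamma\le\nu. \tag{4}$$

The second strategy is a version of Greedy-$t$ [1] with a data-dependent split. Form blocks $B=\mathcal G_{2k-1}\cup\mathcal G_{2k}$, where the last block is a single group if $w_c$ is odd. In a block $B$, let $N=N(B)$ and $s=\lfloor\sqrt N\rfloor$. List its nonzero values as $x_1\ge\dots\ge x_N$, breaking ties by position, and set $x_{N+1}=0$. Call the first $s$ counters *heavy*. Send each heavy counter to the odd cluster of its own group. Send the other nonzero counters to $C_{2k}$, which no other block uses.

Each counter sent to $C_{2k}$ has representative $x_{s+1}$. The cluster of a heavy counter is shared with at most one other group $\mathcal G'$, which lies outside $B$. Its representative is therefore at most $x_1+S(\mathcal G')$, where the second term is omitted if there is no such group. By (1) with $N$ in place of $\lambda$, the counters of $B$ contribute to the cost at most $\sqrt N\,S(B)$, plus at most $s$ terms of the form $S(\mathcal G')$.

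Let $B$ consist of $g\in\{1,2\}$ groups. By (3), $E[\sqrt N\,S(B)]\le g\sqrt{g\nu}\,\sigma$. For the other terms, if there are any, condition on the counters of $B$. This fixes the heavy counters, and by symmetry all groups outside $B$ have the same conditional expected sum. These terms thus have expected total at most $E[s\,S(\mathcal G')]$ for any one fixed group $\mathcal G'$ outside $B$. By (3), this is at most $\sqrt{g\nu}\,\sigma$.

The expected contribution of $B$ is therefore at most $(g+1)\sqrt{g\nu}\,\sigma$, which is at most $3\sqrt{\nu/2}\cdot g\sigma$ for $g\in\{1,2\}$. Summing over the blocks gives
$$\gamma^2\le 9\nu/2. \tag{5}$$

**Step 3: The constants.** We claim that $(\gamma+1)^2\le8\nu-4$. If $1\le\nu\le5$, then (4) gives
$$(\gamma+1)^2\le(\nu+1)^2=8\nu-4+(\nu-1)(\nu-5)\le8\nu-4 .$$
If $\nu>5$, then (4) and (5) give $(\gamma+1)^2\le\frac{13}{2}\nu+1\le8\nu-4$. In both cases,
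$$\gamma-1\le2\sqrt{2\nu-1}-2. \tag{6}$$

It remains to compare $q$ with $p$. Let $\beta=(2\lambda-1)/(2\lambda-2)$. Since $w_o\ge\lambda$,
$$-\ln\Big(1-\frac1{w_o}\Big)=\sum_{j\ge1}\frac1{j\,w_o^{\,j}}\le\frac1{w_o}+\frac1{2w_o(w_o-1)}\le\frac\beta{w_o}.$$
Together with Bernoulli's inequality, this gives
$$1-q\ge(1-1/w_o)^{dm}\ge p^\beta\ge1-\beta(1-p).$$
Hence
$$2\nu-1=1+(2\lambda-2)q\le1+(2\lambda-1)(1-p)=2\lambda(1-p)+p .$$
Substituting this into (6) proves the theorem. □
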